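# Even factors with 2×2 blocks: a weighted algorithm for symmetric partitioned matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a symmetric matrix whose rows and columns are partitioned into blocks of size at most two, and in which each indeterminate multiplies one constant block and its transpose. Over a field of characteristic other than two, we give a deterministic primal-dual algorithm for finding a maximum-weight monomial of the determinant. The rows and the columns of the blocks of size one may be required to form bases of a matroid given by an oracle. The problem is solved in polynomial time over the rationals and over finite fields of odd order.

The problem contains the weighted independent even factor problem in odd-cycle-symmetric weighted digraphs, and hence weighted matching and weighted matroid intersection. It also contains the weighted problem for the generic partitioned matrices of Iwata and Murota. We obtain a rank formula of Tutte–Berge type and a weighted min-max theorem with half-integral dual solutions.

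**Keywords:** Independent even factor, Partitioned matrix, Edmonds' problem, Primal-dual algorithm, Min-max theorem

**Mathematics Subject Classification:** 90C27, 05C70, 05B35, 15A15

## 1 Introduction

Cunningham and Geelen [1, 2] introduced path-matchings and even factors in order to treat nonbipartite matching and matroid intersection in one theory. Their starting point was algebraic: a path-matching certifies that a submatrix of the Tutte matrix, not necessarily a principal one, is nonsingular. For odd-cycle-symmetric digraphs, Pap and Szegő [17] gave a min-max formula and Pap [16] gave a combinatorial algorithm. Iwata and Takazawa [13] added matroid constraints, and Takazawa [18] gave a primal-dual algorithm and a dual integrality theorem for the weighted independent even factor problem.

These results solve special cases of Edmonds' problem, which asks for the rank of a matrix of linear forms in deterministic polynomial time. Another special case has been studied separately. In a *generic partitioned matrix*, each indeterminate multiplies one constant $2\times2$ block. Iwata and Murota [12] proved a rank formula for these matrices, and Hirai and Iwamasa [8] gave a combinatorial algorithm. The weighted problem was solved by Hirai and Ikeda [7], and combinatorially by Iwamasa [10].

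The two theories have different difficulties. Even factors need odd sets, but their coordinates are fixed. Partitioned matrices need a choice of subspace in each block, but no odd sets: their rank equals their noncommutative rank, which can be computed in polynomial time [5, 9].

In this paper we solve a problem that contains both. It concerns *symmetric* partitioned matrices with arbitrary constant blocks of size at most two, with weights and an oracle matroid. For fields of characteristic other than two, we prove the following.

- A maximum-weight monomial can be found deterministically, in polynomial time if the field is $\mathbf Q$ or finite (Theorem 4).
- The rank is given by a formula involving two nested subspaces in each block and two kinds of odd sets (Theorem 6). One kind occurs in neither earlier theory.
- The maximum weight is given by a dual problem whose variables are bases, potentials and a laminar family of odd sets. It has a half-integral optimal solution (Theorem 8).

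The rank of these matrices can be smaller than their noncommutative rank, and their coefficient matrices have rank up to four. To our knowledge, no deterministic polynomial algorithm was known for this class even without weights and matroids. We do not improve the running times of [10, 18] in their special cases, and we do not treat skew-symmetric block matrices or characteristic two.

Several ingredients come from earlier work. The unweighted algorithm changes one variable at a time so as to increase the rank or the support of the kernel, as in Geelen's matching algorithm [6]. Its stopping rule is the first-order condition for singular matrix spaces used by Lovász [14]. Our main observation is that, for symmetric matrices with small blocks, this condition forces every remaining obstruction to be a Tutte matrix in suitable bases. The weighted algorithm combines the blossom duals of Edmonds [3] and Takazawa [18] with changes of bases as in combinatorial relaxation [10, 15].

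Section 2 defines the problem. Section 3 states the min-max theorems, solves the unweighted problem and treats shrinking. Section 4 presents the weighted algorithm.

## 2 Definitions

### 2.1 Basic notations

Throughout, $F$ is a field of characteristic other than two, and
$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
A subspace defined over $F$ keeps its name when scalars are extended. A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching.

For a matroid $\mathbf M$, we write $\rho$ for its rank function and $\rho^*$ for that of its dual. For a weight vector $y$, the bases of maximum weight are the bases of a matroid $\mathbf M_y$, called the $y$-minor in [18]. An independence test for $\mathbf M_y$ takes polynomially many tests for $\mathbf M$.

We use rational functions in a root of an indeterminate $t$, and write $\deg$ for the degree in $t$. The *residue* of a function of degree at most zero is its value at $t=\infty$.

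Each term of a minor of a matrix $T$ corresponds to a set of arcs $uv$, one for each entry $T(u,v)$ used. These arcs form disjoint directed paths and cycles. The following observation is the basis of the theory of Cunningham and Geelen.

**Lemma 1.** *Suppose that $T$ has zero diagonal, and that $T(v,u)=-T(u,v)$ whenever $uv$ lies on an odd cycle of nonzero entries. Then, in every minor of $T$, the terms containing an odd cycle cancel.*

*Proof.* Among the odd cycles of a term, reverse the one containing the least vertex. This involution preserves the sign of the permutation and negates the product of the entries. $\square$

### 2.2 Problem definition

An *instance* $I$ consists of the following data.

- A graph $G=(V,E)$, with loops and parallel edges allowed. We put $n=|V|$.
- An $F$-space $U_v$ of dimension one or two for each $v\in V$. The vertices of dimension $i$ form the set $V_i$, and those of $V_1$ are called *ports*.
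- A bilinear form $H_e$ on $U_u\times U_v$ for each edge $e=uv$, symmetric if $u=v$.
- A matroid $\mathbf M$ on $V_1$, given by an independence oracle.

On $U=\bigoplus_vU_v$ define symmetric forms
$$A_e(p,q)=H_e(p_u,q_v)+H_e(q_u,p_v),\qquad A=A(x)=\sum_{e\in E}x_eA_e ,$$
where the $x_e$ are indeterminates. Given bases of the $U_v$, we identify forms with matrices. For $X,Y\subseteq V_1$, let $A[X,Y]$ be obtained by deleting the rows of the ports outside $X$ and the columns of the ports outside $Y$. We regard its kernel as a subspace of $U$. If $X$ and $Y$ are bases of $\mathbf M$, this matrix has order $\nu=2|V_2|+\rho(V_1)$.

**Definition 2 (Block factors).** A vector $\mu\in\mathbf Z_+^E$ is a *block factor* if the monomial $\prod_e x_e^{\mu_e}$ occurs in $\det A[X,Y]$ for some bases $X,Y$ of $\mathbf M$. The *deficiency* $\delta(I)$ is the minimum of $\dim\ker A[X,Y]$ over all such pairs.

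**Problem 3.** Given $I$ and $c\in\mathbf Z^E$, find a block factor $\mu$ maximizing $c(\mu)=\sum_ec_e\mu_e$, or report that there is none.

**Theorem 4.** *Let $F$ have characteristic zero or be finite of odd order. Problem 3 has a deterministic algorithm in which the numbers of operations in $F$, arithmetic operations on rationals and independence tests are polynomial in $|V|+|E|$. If $F$ is $\mathbf Q$ or finite of odd order, the problem is solvable in polynomial time.*

The two problems of the introduction are special cases.

**Partitioned matrices.** Let $K$ be a square generic partitioned matrix. Take $G$ bipartite, with the row blocks on one side and the column blocks on the other. Then $\det A=\pm(\det K)^2$, so the optimum is twice the maximum weight of a monomial of $\det K$.

**Weighted independent even factors.** An even factor in a simple digraph is a disjoint union of directed paths and even cycles. It is independent if its tails are independent in a matroid $\mathbf M^+$ and its heads are independent in a matroid $\mathbf M^-$. Let $w$ be integer arc weights. Assume odd-cycle-symmetry: each odd cycle has a reverse cycle of the same weight. After truncating both matroids to each possible common rank in turn, we may require the tails and the heads to be bases.

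Call an arc *paired* if it lies on an odd cycle. The paired arcs form an undirected graph whose 2-connected components are nonbipartite. In such a component every even cycle is the difference of two odd cycles. Hence there is an integer vector $\pi$ with $w(uv)-w(vu)=\pi(v)-\pi(u)$ on the paired arcs.

Let $V_2$ be the vertex set of the digraph. Represent two opposite paired arcs by one edge with matrix $J$. Represent each other arc $uv$ by an edge whose only nonzero entry is a $1$ in position $(1,2)$. In both cases give the edge the weight $2w(uv)+\pi(u)-\pi(v)$. Attach ports $v^+$ and $v^-$ to the first and second basis vectors of $U_v$, by edges with a single entry $1$ and weights $\pi(v)$ and $-\pi(v)$. Let $\mathbf M$ be the direct sum of the duals of $\mathbf M^+$ and $\mathbf M^-$.

Now $\det A[X,Y]$ is a product of two determinants. By Lemma 1, each is a sum over the even factors with prescribed bases as tails and heads. Two of these with the same monomial differ by reversing even cycles, so they have the same sign. The optimum of Problem 3 is therefore four times the maximum weight of such an even factor.

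## 3 Preliminaries for the algorithm

### 3.1 Min-max theorems

Suppose that bases of the $U_v$ and a family of subsets of $V_2$ are given. An edge is *inner* if some member of the family contains both of its ends. For an inner edge write
$$H_e=a_eJ+S_e,\qquad a_e\in F,\quad S_e\text{ symmetric}.$$
For any other edge put $a_e=0$ and $S_e=H_e$.

A *block subspace* is an $F$-subspace $Z=\bigoplus_vZ_v$ with $Z_v\subseteq U_v$. Put
$$\kappa(Z)=\sum_{v\in V_2}(2-\dim Z_v)+\rho(\{v\in V_1\mid Z_v=0\}).$$

**Definition 5 (Stable triples).** Let $Z\subseteq Z'$ be block subspaces, and let $\mathcal Q$ be a family of disjoint odd subsets of $V_2$ of size at least three. The triple $(Z,Z',\mathcal Q)$ is *stable* if the following hold in suitable bases.

1. Each $Q\in\mathcal Q$ has a number $d_Q\in\{1,2\}$ such that, for all $v\in Q$, the first $d_Q$ basis vectors span $Z_v$, and $Z'_v=U_v$.
2. $S_e(Z_u,Z'_v)=S_e(Z'_u,Z_v)=0$ for every edge $e=uv$.

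Its *value* is $\kappa(Z)+\kappa(Z')+q$, where $q=\sum_Qd_Q(|Q|-1)$.

**Theorem 6.** *Over any field of characteristic other than two, the maximum rank of $A[X,Y]$ over bases $X,Y$ of $\mathbf M$ equals the minimum value of a stable triple.*

One inequality is immediate. Restricting the rows of $A[X,Y]$ to $Z'$ and its columns to $Z$ lowers the rank by at most $\kappa(Z')+\kappa(Z)$. On $Z'\times Z$, the matrix $A$ consists of $d_Q$ copies, up to sign, of a skew-symmetric matrix $T_Q$ for each $Q$. Since $|Q|$ is odd, its rank there is at most $q$.

For example, a triangle with matrices $J,J,J$ has rank four, certified with $d_Q=2$. Adding $\mathrm{diag}(0,1)$ to one of its matrices gives rank five, and the certificate then needs $d_Q=1$. Both examples have noncommutative rank six. In characteristic two the theorem fails for a triangle of ports with the free matroid.

**Definition 7 (Dual solutions).** A *dual solution* consists of a basis of each $U_v$, a rational number $y_v^i$ for its $i$th vector, a laminar family $\mathcal L$ of odd subsets of $V_2$ of size at least three, and rational numbers $z_B\ge0$ for $B\in\mathcal L$. Let $z(e)$ be the sum of $z_B$ over the members containing both ends of $e=uv$. We require:
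$$y_v^1-y_v^2\text{ is constant on each }B\in\mathcal L, \tag{1}$$
$$S_e(i,j)\ne0\ \Longrightarrow\ y_u^i+y_v^j\ge c_e, \tag{2}$$
$$a_e\ne0\ \Longrightarrow\ y_u^1+y_v^2+z(e)\ge c_e. \tag{3}$$
Its value is
$$\Phi=\sum_{v\in V_2}(y_v^1+y_v^2)+\max_{X\text{ base of }\mathbf M}y(X)+\zeta,\qquad \zeta=\sum_{B\in\mathcal L}(|B|-1)z_B .$$

**Theorem 8.** *Let $F$ have characteristic other than two, let $c$ be integral, and suppose that a block factor exists. Then $\max c(\mu)=2\min\Phi$, and the minimum is attained with $y$ and $z$ half-integral.*

We prove weak duality here. Let the $x_e$ have degree at most zero. Replace $x_e$ by $x_et^{c_e}$ in $A$, and multiply row and column $(v,i)$ by $t^{-y_v^i}$. By (1)–(3), the result has the form
$$\tilde A=T\otimes J+\tilde S. \tag{4}$$
Here $\tilde S$ has entries of degree at most zero. The matrix $T$ is skew-symmetric and indexed by $V_2$. An inner edge $e=uv$ contributes $x_ea_et^{c_e-y_u^1-y_v^2}$ to $T(u,v)$, and this has degree at most $z(e)$.

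A term without odd cycles has at most $|B|-1$ arcs inside an odd set $B$. By Lemma 1, every minor of $T$ has degree at most $\zeta$. Hence every minor of $T\otimes J$, and then of $\tilde A$, has degree at most $2\zeta$. Taking the $x_e$ to be indeterminates and undoing the scaling gives $c(\mu)\le2\Phi$.

### 3.2 The unweighted problem

#### 3.2.1 Kernels

A *point* is a vector $x$ with entries in a purely transcendental extension of $F$. The vector of indeterminates is the *generic point*. Fix a point $x$ and write $A=A(x)$. Let $\delta(x)$ be the minimum of $\dim\ker A[X,Y]$ over pairs of bases, and call the minimizing pairs *optimal*.

Apply Edmonds' matroid intersection theorem [4] to the column matroid of $(\mathrm{Id}\ \ A)$ and to $\mathbf M^*\oplus\mathbf M$, after adding the coordinates of $V_2$ to $\mathbf M$ as coloops. This gives
$$\delta(x)=\max_{R,C\subseteq V_1}\{\nu-\operatorname{rank}A[R,C]-\rho(V_1\setminus R)-\rho(V_1\setminus C)\}. \tag{5}$$
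The expression in braces equals $\dim\ker A[R,C]-\rho^*(C)-\rho(V_1\setminus R)$. The formula also holds if one extra row is appended to all the matrices.

Consider subspaces $N$ such that $(Ak)_v=0$ for all $k\in N$ and $v\in V_2$. Let $C(N)$ be the set of ports at which some $k\in N$ is nonzero, and let $D(N)$ be the set of ports at which some $Ak$ is nonzero. Put
$$f(N)=\dim N-\rho^*(C(N))-\rho(D(N)).$$
This function is supermodular, so it has a least maximizer $N=N(x)$. Write $C=C(N)$, $D=D(N)$ and $R=V_1\setminus D$, and let $Z$ be the least block subspace containing $N$. We write $D(x)$ and $Z(x)$ when the point matters.

**Lemma 9.**

1. *$f(N)=\delta(x)$, and $N$ is the sum of the kernels of the optimal pairs.*
2. *$N=\ker A[R,C]$ and $C\subseteq R$.*
3. *If $x$ is a specialization of $x'$ and $\delta(x)=\delta(x')$, then $Z(x)\subseteq Z(x')$ and $D(x)\subseteq D(x')$.*

*Proof.* (1) For bases $X,Y$, a vector $k\in N$ lies in $\ker A[X,Y]$ if $k$ vanishes on $C\setminus Y$ and $Ak$ vanishes on $D\cap X$. These are at most $\rho^*(C)+\rho(D)$ conditions, so $\dim(N\cap\ker A[X,Y])\ge f(N)$. With (5), this shows that $f(N)=\delta(x)$ and that $N$ contains every optimal kernel.

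Let $\varphi$ be a functional that is nonzero on $N$. No maximizer of $f$ lies in $\ker\varphi$. By (5) with the extra row $\varphi$, some pair of bases has $\dim(\ker A[X,Y]\cap\ker\varphi)<\delta(x)$. This pair is optimal, and $\varphi$ is nonzero on its kernel. Hence the optimal kernels span $N$.

(2) We have $N\subseteq\ker A[R,C]$, with equality because $f(N)$ is maximum. So $(R,C)$ attains (5), and by symmetry so does $(C,R)$. Then $\ker A[C,R]$ maximizes $f$ and contains $N$. This gives $C\subseteq R$.

(3) A pair that is optimal at $x$ is optimal at $x'$, with the same rank. A row that does not raise this rank at $x'$ cannot raise it at $x$. Apply this to the functionals over $F$ vanishing on $Z(x')$, and to the rows of $A$ at the ports outside $D(x')$. $\square$

#### 3.2.2 Finding the odd sets

Let $A^Z$ be the matrix $A$ with its rows restricted to $V_2\cup R$ and its columns restricted to $Z$. Its kernel is $N$. Let $P\subseteq U$ be its left kernel, and let $Z'$ be the least block subspace containing $P$. Since $C\subseteq R$, we have $N\subseteq P$ and $Z\subseteq Z'$.

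Call an edge *active* if $A_e(Z',Z)\ne0$. Let $\mathcal Q$ consist of the vertex sets of the connected components formed by the active edges.

**Lemma 10.** *Suppose that*
$$A_e(P,N)=0\quad\text{for every }e\in E. \tag{6}$$
*Then $(Z,Z',\mathcal Q)$ is a stable triple of value $\nu-\delta(x)$. The active edges are not loops, have nonsingular $2\times2$ matrices, and form a factor-critical graph on each $Q\in\mathcal Q$.*

*For the bases on $Q$ one may take any in which the edges of a spanning tree of active edges are multiples of $J$, and the first basis vector of one vertex lies in $Z$.*

*Proof.* Take $k\in N$ and $p\in P$ to be combinations of bases with new indeterminates as coefficients. A functional on $U_v$ over $F$ vanishes at $k_v$ exactly when it vanishes on $Z_v$. The same holds for $p_v$ and $Z'_v$. If $\dim Z_v=2$, the ratio of the coordinates of $k_v$ is not in $F$, so it is transcendental over $F$. By (6),
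$$A_e(k,k)=A_e(p,k)=0 .$$

We first determine the active edges. Suppose that
$$A_e(p,k)=\varphi(p)\psi(k)+\varphi(k)\psi(p)$$
identically, for functionals $\varphi,\psi$ over $F$, each supported on one block. Then $2\varphi(k)\psi(k)=0$, say $\psi(k)=0$, and hence $\varphi(k)\psi(p)=0$. So $e$ is inactive. This covers the non-loops of rank at most one and the loops whose quadratic form factors over $F$. A loop at $v$ whose form does not factor forces $k_v=0$, and is also inactive.

An active edge $e=uv$ is thus a non-loop with a nonsingular $2\times2$ matrix. Since $H_e(k_u,k_v)=0$, it has one of the following types, up to exchanging $u$ and $v$.

(a) $\dim Z_u=\dim Z_v=1$. Take bases whose first vectors span $Z_u$ and $Z_v$. Then $H_e(1,1)=0$ and
$$H_e(2,1)\,p_u^2k_v^1+H_e(1,2)\,k_u^1p_v^2=0, \tag{7}$$
where superscripts denote coordinates. Thus $p_u^2$ and $p_v^2$ vanish together. Since $e$ is active, neither vanishes, so $Z'_u=U_u$ and $Z'_v=U_v$.

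(b) $\dim Z_u=\dim Z_v=2$.

(c) $Z_u\neq0$ and $Z_v=0$. Then $H_e(k_u,p_v)=0$. Since $e$ is active, $p_v\ne0$ and $\dim Z_u=2$. Hence the direction of $p_v$ is transcendental, and $Z'_v=U_v$.

Fix $Q\in\mathcal Q$ and choose bases as in the statement. They exist, since a basis can be transported along a tree of nonsingular matrices. Either all active edges in $Q$ have type (a), or none has.

In the first case, every first basis vector in $Q$ lies in $Z$. By (7) on the tree, $p_v^2/k_v^1$ is constant on $Q$. Then (7) gives $H_e(2,1)=-H_e(1,2)$ for every active edge in $Q$. So $H_e=a_eJ+\mathrm{diag}(0,*)$, and we put $d_Q=1$.

In the second case, give $v\in Q$ the direction of $k_v$, or that of $p_v$ if $k_v=0$. The directions at the ends of an active edge are orthogonal for $H_e$. The tree edges show that all these directions have the same coordinates $w$. Since $w$ is transcendental, $H_e(w,w)=0$ forces $H_e=a_eJ$ for every active edge in $Q$.

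Now $P=\{p'\in Z'\mid A(p',Z)=0\}$, and only active edges contribute to this condition. In the second case, the part of $P$ on $Q$ therefore has the form $L\otimes F^2$. If there were an edge of type (c), then $P$ would project onto $U_v$, contrary to (6). So all active edges in $Q$ have type (b), and we put $d_Q=2$.

In both cases the terms $x_ea_e$ form a skew-symmetric matrix $T_Q$. The vector $m=(k_v^1)_{v\in Q}$ has no zero entry, and $T_Qm=0$. If $T_Q\xi=0$, then $\xi\otimes(0,1)\in P$, and (6) gives $\xi_um_v=\xi_vm_u$ on each active edge. By connectivity, $\xi$ is a multiple of $m$.

Hence $T_Q$ has rank $|Q|-1$, and $|Q|$ is odd. As $m$ has no zero entry, all principal minors of order $|Q|-1$ are nonzero. So the active edges form a factor-critical graph on $Q$. The inactive edges satisfy condition 2 of Definition 5 as well, and the triple is stable.

Finally, $\dim P=\dim Z'-q$. Computing the rank of $A^Z$ from both kernels gives
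$$\dim Z-\dim N=(2|V_2|+|R|-\dim Z')+q. \tag{8}$$
Therefore
$$\nu-\delta(x)=\bigl(\nu-\dim Z+\rho^*(C)\bigr)+\bigl(2|V_2|+|R|-\dim Z'+\rho(D)\bigr)+q .$$
The first bracket is $\kappa(Z)$, and the second is at least $\kappa(Z')$. The easy inequality of Theorem 6 gives equality. $\square$

*Proof of Theorem 6.* At the generic point, differentiate $A^Zk=0$ with respect to $x_e$, for $k\in N$. Since $Z$ is defined over $F$, the derivative of $k$ lies in $Z$. Multiplying by $p\in P$ gives $A_e(p,k)=0$. So Lemma 10 applies. $\square$

We call the triple obtained at the generic point the *canonical triple* of $I$, and write $Z(I)$ for its first member. At that point $N$ and $P$ have bases of polynomial vectors, and the blocks of their coefficient vectors span $Z$ and $Z'$. Hence the canonical triple is unchanged when $F$ is extended.

#### 3.2.3 Computing the canonical triple

**Proposition 11.** *If $F$ has characteristic zero or is finite of odd order, then $\delta(I)$ and the canonical triple can be computed deterministically with polynomially many field operations and independence tests.*

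*Proof.* We use points whose entries are polynomials of degree at most one in a single indeterminate $s$, starting from $x=0$. Matroid intersection gives $\delta(x)$. It also gives $C$ and $D$, by appending one row at a time as in Lemma 9(1). Linear algebra then gives $N,Z,P$ and $Z'$.

Suppose that (6) fails for $e$. Let $x'$ be obtained by replacing $x_e$ with a new indeterminate $\eta$. Since $A_e$ is nonzero between the two kernels of $A^Z$, this matrix has larger rank at $x'$ than at $x$.

We have $\delta(x')\le\delta(x)$. If equality holds, then $Z(x')\supseteq Z$ and $D(x')\supseteq D$. One of these inclusions is strict, since otherwise $N(x')$ would have dimension $\dim N$ and lie in the kernel of $A^Z$ at $x'$. So the pair
$$(-\delta,\ \dim Z+|D|) \tag{9}$$
is lexicographically larger at $x'$.

We next show that some substitution $\eta=\alpha+\beta s$ with $\alpha,\beta\in F$ keeps this gain. By Lemma 9(1) and Cramer's rule, $N(x')$ has a basis of polynomial vectors $k(s,\eta)$ of degree $O(n)$, each in the kernel of an optimal pair. Let $s',\eta'$ be further indeterminates. Then $\dim Z_v(x')$ is the rank of the matrix with columns $k_v(s,\eta)$ and $k_v(s',\eta')$. Indeed, a rational function that equals its copy in new variables is constant.

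Thus $O(n)$ nonzero polynomials certify the value of (9) at $x'$. They are a largest nonzero minor for each optimal pair used (at least one), a minor of the above matrix for each $v$, and an entry of some $Ak$ for each port in $D(x')$. Their product remains nonzero after putting $\eta=\alpha+\beta s$ and $\eta'=\alpha+\beta s'$, and it has degree $O(n^2)$ in $\alpha,\beta$.

Trying all $\alpha,\beta$ in a suitable set of $O(n^2)$ field elements therefore finds a point with a larger value of (9). If $F$ is too small, we work in an extension of degree $O(\log n)$. After $O(n^2)$ improvements, (6) holds, and $\delta(x)=\delta(I)$ by Lemma 10.

It remains to see that the triple found is canonical. By stability, the right-hand side of (8) bounds the rank of $A^Z$ at every point. So $A^Z$ has the same rank at the generic point as at $x$. Its generic kernel maximizes $f$, which shows that the generic $Z$ and $D$ are contained in those at $x$. Lemma 9(3) gives the reverse inclusions. The generic left kernel lies in $Z'$ by its dimension, and the argument of Lemma 9(3) shows that it lies in no smaller block subspace. $\square$

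### 3.3 Shrinking

Consider a dual solution. The *children* of $B\in\mathcal L$ are the maximal members of $\mathcal L$ properly contained in $B$, together with the remaining vertices of $B$. Let $E_B$ be the set of edges that join different children of $B$, have $a_e\ne0$, and satisfy (3) with equality.

Call the dual solution *critical* if, for every $B\in\mathcal L$:

- $z_B>0$;
- $E_B$ forms a factor-critical graph on the children of $B$;
- this graph has a spanning tree of edges with $S_e=0$.

The *nodes* are the maximal members of $\mathcal L$ and the vertices in no member. The *tight instance* $\bar I$ has the nodes as its vertices, where the spaces within a node are identified through their bases. The matrix of $e$ in $\bar I$ consists of the entries of $S_e$ for which (2) holds with equality, and the matroid is $\mathbf M_y$. Inner edges become loops, whose matrices are symmetric by (1).

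For a nonzero vector in $U_v$, its *leading part* keeps those nonzero coordinates for which $y_v^i$ is largest. For a subspace $Z_v$, let $\operatorname{lead}_yZ_v$ be the span of the leading parts of its vectors. It has the same dimension as $Z_v$.

**Lemma 12.** *For a critical dual solution, the following hold.*

1. *$\delta(I)\le\delta(\bar I)$.*
2. *If $\delta(\bar I)=0$, then some block factor has weight $2\Phi$.*
3. *If $\delta(I)=\delta(\bar I)$, then $Z(\bar I)_{\bar v}\subseteq\operatorname{lead}_yZ(I)_v$ for every vertex $v$, where $\bar v$ is its node.*

*Proof.* The spanning trees in the definition combine into a forest that induces a spanning tree on every $B\in\mathcal L$. In (4), let $x_e$ be an indeterminate $\xi_e$ for each edge outside the forest. Choose the values on the forest so that the contributions to $T$ form a circulation, that is, $T\mathbf 1=0$.

If a forest edge $e'$ lies on the fundamental cycle of an inner edge $e$, then $z(e)\le z(e')$. Since (3) is tight for $e'$, all the chosen values have degree at most zero.

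Delete one vertex from each maximal member of $\mathcal L$, and let $T'$ be the principal submatrix of $T$ on the remaining vertices of these members. We claim that $\deg\det T'=\zeta$.

To see this, let all $x_e$ be indeterminates for the moment. For a maximal member $B$, let $\zeta_B$ be the part of $\zeta$ coming from the members contained in $B$. By induction on the laminar family, for each $v\in B$ the sets $E_{B'}$ contain a perfect matching of $B-v$ with $(|B'|-1)/2$ edges inside every member $B'\subseteq B$. So the Pfaffian of $T$ on $B-v$ has degree $\zeta_B/2$.

These Pfaffians give a kernel vector $m$ of $T$ with all entries of degree zero, where $m_v=1$ outside the members of $\mathcal L$. The values $x_em_um_v$ form a circulation with $\deg\det T'=\zeta$. This circulation arises from the one chosen above by substituting elements of degree at most zero for the $\xi_e$. Such a substitution cannot increase the degree of a polynomial in the $\xi_e$, and the claim follows.

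By Lemma 1, a minor of $T$ of order $|B|-2$ inside $B$ has degree at most $\zeta_B-z_B$. Hence all entries of $T'^{-1}$ have negative degree.

Now change coordinates. Take first the vectors that are constant on each node, and then the coordinates of the vertices of $T'$. This change is unimodular. Since $T\mathbf 1=0$, it turns $\tilde A$ into
$$\begin{pmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{pmatrix}.$$
Here $W_{11},W_{12},W_{21}$ and $W_{22}-T'\otimes J$ have entries of degree at most zero. The residue of $W_{11}$ is the generic matrix $\bar A$ of $\bar I$, because forest edges have zero matrices in $\bar I$.

It follows that $\deg\det W_{22}=2\zeta$ and that $W_{22}^{-1}$ has entries of negative degree. The Schur complement $W=W_{11}-W_{12}W_{22}^{-1}W_{21}$ therefore has residue $\bar A$.

Let $(X,Y)$ be optimal for $\bar I$. Then
$$\delta(I)\le\dim\ker\tilde A[X,Y]=\dim\ker W[X,Y]\le\delta(\bar I),$$
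which proves (1). If $\delta(\bar I)=0$, then $\deg\det\tilde A[X,Y]=2\zeta$. As $X$ and $Y$ maximize $y$, some monomial has weight at least $2\Phi$. With weak duality, this proves (2).

In case (3), $W[X,Y]$ has the same rank as its residue. So each $\bar k\in\ker\bar A[X,Y]$ is the residue of some $k\in\ker W[X,Y]$. Appending $-W_{22}^{-1}W_{21}k$ gives a kernel vector $\tilde k$ of $\tilde A[X,Y]$. In the original coordinates, $\tilde k_v$ has residue $\bar k_{\bar v}$. By Lemma 9(3), the vector $(t^{-y_v^i}\tilde k_v^i)_i$ lies in $Z(I)_v$. Hence $\bar k_{\bar v}\in\operatorname{lead}_yZ(I)_v$, and Lemma 9(1) completes the proof. $\square$

## 4 Algorithm description

The algorithm maintains a critical dual solution and lowers its value until the tight instance has deficiency zero.

**Algorithm WBF**

**Input.** An instance $I$ and weights $c\in\mathbf Z^E$.

**Output.** The maximum weight of a block factor and an optimal dual solution, or the statement that no block factor exists.

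**Step 1.** Set $\mathcal L=\emptyset$ and $y_v^i=\frac12\max_ec_e$ for all $v,i$.

**Step 2.** Compute $\delta(\bar I)$ and the canonical triple $(Z,Z',\mathcal Q)$ of $\bar I$. If $\delta(\bar I)=0$, return $2\Phi$ and the dual solution.

**Step 3.** Change the bases as in Lemma 13.

**Step 4.** For each $Q\in\mathcal Q$, add the union of its nodes to $\mathcal L$, with $z=0$. Apply the dual update of Section 4.2. If its step length is infinite, report that no block factor exists.

**Step 5.** Delete from $\mathcal L$ the members with $z=0$, and go to Step 2.

### 4.1 Step 3: changing the bases

The following changes at a node are *admissible*. Each is applied at all vertices of the node simultaneously.

- Exchange the two basis vectors, together with their $y$-values.
- Scale a basis vector.
- Add a multiple of the $i$th vector to the $j$th, where $i\ne j$ and $y^i\le y^j$.

For an inner edge, such a change multiplies $a_e$ by a nonzero scalar and transforms $S_e$ as a bilinear form. Hence it preserves (1)–(3), criticality and $\Phi$. An addition with $y^i<y^j$ alters only entries for which (2) is strict, so it leaves $\bar I$ unchanged. Every other admissible change acts on $\bar I$ as the same change of basis. If $y^1=y^2$, any basis can be reached.

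**Lemma 13.** *By admissible changes we can arrange the following.*

1. *$Z$ and $Z'$ are spanned by basis vectors, and the bases are as in Definition 5.*
2. *For each $Q\in\mathcal Q$, the difference $y^1-y^2$ is constant on the nodes of $Q$, and the active edges have a spanning tree whose matrices $H_e$ in $I$ are multiples of $J$.*

*Proof.* Choose one vertex $v$ in each node, and let $g$ be the diagonal matrix with entries $t^{y_v^i}$. Passing from $\bar A$ to $g\bar Ag$ merely multiplies each variable by a power of $t$. So $g$ preserves the canonical subspaces $Z$ and $Z'$. They are therefore spanned by basis vectors at every node with $y^1\ne y^2$. At the other nodes we choose the basis freely.

For $Q\in\mathcal Q$, take a spanning tree of active edges. Root it at any node, and order the basis there so that its first vector lies in $Z$. Process the tree outwards. Let $e=uv$ lead to a new node, which contains $v$.

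The matrix of $e$ in $\bar I$ is nonsingular. After a possible exchange at the new node, its entries $(1,2)$ and $(2,1)$ are nonzero. Then $y_u^1+y_v^2=y_u^2+y_v^1=c_e$, so the differences $y^1-y^2$ agree at the two nodes.

If this difference is zero, choose the new basis so that $H_e=J$. If $y^1<y^2$, then $H_e(1,1)=0$ by (2). An admissible addition at the new node clears $H_e(2,2)$, and scaling gives $J$. The case $y^1>y^2$ is symmetric. By Lemma 10, the resulting bases are as in Definition 5. $\square$

### 4.2 Step 4: the dual update

For the $i$th basis vector of a node, put
$$\theta^i=\begin{cases}-1&\text{if it lies in }Z,\\ 0&\text{if it lies in }Z'\text{ but not in }Z,\\ 1&\text{otherwise.}\end{cases}$$
Every vertex inherits $\theta$ from its node. After the new sets have been added to $\mathcal L$, update
$$y:=y+\epsilon\theta,\qquad z_B:=z_B-\epsilon(\theta^1+\theta^2)\quad\text{for each maximal }B\in\mathcal L .$$
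The step length $\epsilon$ is the largest number for which (2) and $z\ge0$ remain valid and no strict inequality between the $y$-values of two ports is reversed.

**Lemma 14.** *We have $\epsilon>0$, and $\Phi$ decreases by $\epsilon\,\delta(\bar I)$. If $\epsilon$ is finite, the dual solution after Step 5 is critical.*

*Proof.* By Lemma 13, the new sets satisfy (1). Splitting $H_e$ into $a_eJ+S_e$ for the new inner edges then preserves (2) and (3). The update leaves the left-hand side of (3) unchanged.

The left-hand side of (2) decreases only at positions in $Z\times Z'$ or $Z'\times Z$. By stability, no nonzero entry of $S_e$ at such a position is tight. Each old set has $z_B>0$, and each new set has its $z$-value increased at rate $d_Q$. Hence $\epsilon>0$.

A maximal member of $\mathcal L$ contributes $\theta^1+\theta^2$ to the rate of change of $\Phi$, as does a vertex of $V_2$ in no member. The ports contribute
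$$\bar\rho(\{\theta=1\})+\bar\rho(\{\theta\ge0\})-\bar\rho(V_1),$$
where $\bar\rho$ is the rank function of $\mathbf M_y$. Computed in $\bar I$, the total rate is $\kappa(Z)+\kappa(Z')+q-\nu=-\delta(\bar I)$.

The new sets satisfy the conditions for criticality by Lemmas 10 and 13. The old sets keep their graphs and trees. Only maximal members can reach $z=0$, and deleting them preserves feasibility. $\square$

If $\epsilon=\infty$, weak duality shows that no block factor exists. If the algorithm stops in Step 2, its output is correct by Lemma 12(2).

### 4.3 Complexity analysis

Consider an iteration with finite $\epsilon$. Let $\bar I$ be the tight instance after Step 3, and let $I^+$ be the one after Step 5. For all step lengths strictly between $0$ and $\epsilon$, the tight instance is one and the same instance $I^\circ$. It is obtained from $\bar I$ by shrinking each $Q$, keeping the entries with $\theta_u^i+\theta_v^j=0$, and keeping the bases of the matroid that maximize $\theta$.

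**Lemma 15.** *We have $\delta(I^+)\le\delta(\bar I)$. If equality holds, then $Z\subseteq\operatorname{lead}_{-\theta}Z(I^+)$ at every vertex of $G$, where each side is read at the node containing that vertex.*

*Proof.* We first compare $\bar I$ with $I^\circ$. Let $A$ be the generic matrix of $\bar I$. Each $T_Q$ has a one-dimensional kernel, spanned by a vector $m$ without zero entries. Replace $x_e$ by $x_em_um_v$, with $m=1$ outside the sets $Q$. This scales the blocks of $A$, and we may now assume that $T_Q\mathbf 1=0$.

Split the space of vectors that are constant on each $Q$ as $U_-\oplus U_0\oplus U_+$, according to $\theta$. Then $A(Z',U_-)=0$. At the present point, the matrix of $I^\circ$ consists of the blocks $(+,-)$, $(0,0)$ and $(-,+)$ of $A$.

Let $(X,Y)$ be optimal for $\bar I$, and let $K$ be the $(+,-)$ block of $A[X,Y]$. Then $\ker K\subseteq\ker A[X,Y]$. The matrix $K$ has at most $\kappa(Z')$ rows and at least $\nu-\kappa(Z)-q$ columns, and these bounds differ by $\delta(\bar I)$. Hence both bounds are attained, $K$ has full row rank, and $\ker K=\ker A[X,Y]$. The same holds for $(Y,X)$. The equalities in the bounds say that $X$ and $Y$ maximize $\theta$.

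We claim that the $(0,0)$ block of $A[X,Y]$ has zero kernel. Let $h$ lie in that kernel. Among the rows of $A[X,Y]$ belonging to $Z'$, the vector $Ah$ can be nonzero only in the second coordinates on sets $Q$ with $d_Q=1$. Its entries there sum to zero on each $Q$.

The image of $T_Q$ consists of all vectors with sum zero. So we can cancel these entries by adding to $h$ a vector of $Z$ supported on those sets. Since $K$ has full row rank, adding a vector of $U_-$ cancels the remaining entries. The result lies in $\ker A[X,Y]\subseteq Z$, and hence $h=0$.

Thus the matrix of $I^\circ$ for $(X,Y)$ has kernel $\ker K$ at this point. This gives $\delta(I^\circ)\le\delta(\bar I)$. If equality holds, Lemma 9 gives $Z\subseteq Z(I^\circ)$.

Next we compare $I^\circ$ with $I^+$. Give $I^+$ the weights zero. Take $-\theta$ as potential, and take the sets deleted in Step 5 as the laminar family, with $z_B=\theta^1+\theta^2>0$. An entry that is tight at the end of the update was feasible during it, so its $\theta$-sum is at most zero. This proves (2), and (3) holds with equality. The graphs and trees of the deleted sets show that this dual solution is critical. Its tight instance is $I^\circ$, so Lemma 12(1) and (3) complete the proof. $\square$

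**Proposition 16.** *Algorithm WBF stops after $O(n^5)$ iterations.*

*Proof.* The deficiency of the tight instance takes $O(n)$ values and never increases. Consider the iterations in which it has a fixed value. By Lemma 15, $\dim Z$ never decreases at any vertex, so these dimensions change $O(n)$ times.

A set added in these iterations has $Z\ne0$ at its vertices from then on. It therefore has $\theta^1+\theta^2\le0$ and is not deleted while the deficiency stays fixed. Since $\mathcal L$ is laminar, it changes $O(n)$ times. This divides the iterations into $O(n)$ runs in which $\mathcal L$ and the dimensions of $Z$ are constant.

Within a run we have $\mathcal Q=\emptyset$. By its definition, $Z'$ is then the largest block subspace orthogonal to $Z$ for all edges of $\bar I$. It is also the largest such subspace for $I^\circ$, since the rows belonging to $Z$ are the same in the two instances.

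The nonzero entries of $I^+$ have $\theta$-sum at most zero, and $I^\circ$ keeps those with sum zero. So if two vectors are orthogonal for an edge of $I^+$, their leading parts with respect to $-\theta$ are orthogonal for that edge in $I^\circ$. For consecutive iterations of a run, it follows that
$$\operatorname{lead}_{-\theta}Z(I^+)=Z,\qquad \operatorname{lead}_{-\theta}Z'(I^+)\subseteq Z' .$$
The dimensions of $Z'$ therefore change $O(n)$ times in a run.

Consider a part of a run in which these dimensions are constant too. The subspaces at a node can then change only if $\theta^1\ne\theta^2$ and the update ends with $y^1=y^2$. Indeed, when $y^1\ne y^2$, the new subspaces are spanned by basis vectors and equal their leading parts.

At a node with $\theta^1\ne\theta^2$, subtract the $y$-value of the vector with larger $\theta$ from that of the other vector. This difference decreases strictly throughout the part, so it vanishes at most once. Hence the subspaces change in $O(n)$ iterations.

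If no subspace changes, then $(Z,Z',\emptyset)$ is stable for $I^+$, so the update was not stopped by (2). It was not stopped by $z\ge0$ either, as $\mathcal L$ is unchanged. So two ports with different values of $\theta$ reached the same $y$-value. The values of $\theta$ at the ports are constant in the part, so this happens $O(n^2)$ times. Multiplying the bounds gives $O(n^5)$. $\square$

### 4.4 Proofs for Theorems 4 and 8

*Proof of Theorem 4.* By Propositions 11 and 16, Algorithm WBF computes the optimal value with polynomially many operations. In one iteration, the common denominator of $y$ and $z$ at most doubles, and the largest absolute value among $y,z,c$ grows by at most a constant factor. So these numbers have polynomial length.

To obtain a block factor, number the edges $e_1,\dots,e_m$ and use the weights $5^mc_{e_j}+5^{j-1}$. Since $A_e$ has rank at most four, every block factor has $\mu_e\le4$. The last $m$ digits in base five of the new optimal value, taken modulo $5^m$, form a block factor that is optimal for $c$.

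This gives polynomial time over finite fields. Over $\mathbf Q$ we reduce modulo primes, as in [11]. Scale each $H_e$ to an integer matrix. A block factor modulo a prime is a block factor over $\mathbf Q$. The coefficient of an optimal monomial has polynomial length, so one of the first polynomially many odd primes does not divide it. Solve the problem modulo each of these primes and take the best answer. $\square$

*Proof of Theorem 8.* The canonical triple exists over every field of characteristic other than two, and the analysis of Algorithm WBF applies over all such fields. Since a block factor exists, the algorithm ends with a critical dual solution satisfying $\max c(\mu)=2\Phi$. It remains to round this solution.

We claim that, on each $B\in\mathcal L$, the values $y_v^1$ are congruent modulo $\mathbf Z$. By induction this holds on each child of $B$. By (1) and the tightness of (3), the classes at the two ends of an edge of $E_B$ have a sum that does not depend on the edge. The graph of $E_B$ is connected and nonbipartite, so any two children are joined by a walk of even length. The claim follows, and by (1) it also holds for $y^2$.

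Tightness now shows that $y_v^1+y_v^2+\sum_{B'\supseteq B}z_{B'}$ is an integer for every $v\in B$. Hence $z_B$ is an integer if $B$ is not maximal, and $y_v^1+y_v^2+z_B$ is an integer if $B$ is maximal.

Choose $\lambda$ uniformly in $(0,1)$ and replace every $y$-value $r$ by
$$\sigma(r)=\tfrac12\bigl(\lfloor r+\lambda\rfloor+\lceil r-\lambda\rceil\bigr).$$
The map $\sigma$ is monotone and odd, and it commutes with integer translations. So (1) is preserved, as is every inequality comparing a sum of two $y$-values with an integer. For maximal $B$, adjust $z_B$ so that $y_v^1+y_v^2+z_B$ is unchanged. Then (2), (3) and $z\ge0$ hold, and all values are half-integral.

A base of maximum weight remains one, because $\sigma$ is monotone. The expectation of $\sigma(r)$ is $r$, so the expected value of the new solution is $\Phi$. Some choice of $\lambda$ therefore gives a half-integral optimal dual solution. $\square$
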